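# One Inner Product Suffices: The Estimation Error of Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Radial Basis Function (RBF) network can be trained by centering a kernel at each data point and penalizing the squared norm of the coefficients. Que and Belkin bounded the distance between this network and the solution of a regularized Fredholm equation. We give a short proof of their bound, with smaller constants, for every sample size and every regularization parameter. The proof subtracts the two first-order optimality conditions and takes one inner product. It inverts no operator and uses no spectral theory, operator concentration or Bernstein inequality. The only probabilistic tool is McDiarmid's inequality.

## 1 Introduction

RBF networks approximate a target function by a weighted sum of translates of one kernel. When the centers are the training points, the sample plays two roles: it supplies the loss and it supplies the basis functions. The empirical kernel operator therefore appears *squared* in the equation for the network. This is the main obstacle to carrying over the usual analysis of kernel machines.

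In this paper we return to the main generalization result of Que and Belkin [4, Theorem 1]. Their proof handles the square by comparing two resolvents. It combines a concentration bound in operator norm with a Bernstein-type inequality in Hilbert space. We show that none of these steps is needed. When the equation for the error is paired with the error itself, the squared operator produces a positive term, and that term absorbs the only large quantity in the problem.

The paper makes two contributions.

- We prove [4, Theorem 1] from one identity and a Hoeffding-type bound for two averages of independent vectors. We use no lemma from [4].
- The resulting bound has a single term, which is smaller than the first of the three terms in [4]. The learning rate of [4, Corollary 1] follows from it.

**Related Work.** The same algorithm is studied in learning theory under the name of coefficient regularization. Apart from [4], the closest work is that of Sun and Wu [7], who analyze it with integral operators and also allow indefinite kernels. As we recall it, their error decomposition is our Eqn. (9) with the operator on the left inverted, so we claim no novelty for that identity. The underlying idea of expressing the error through the residual of the population solution was used for kernel machines by Smale and Zhou [6]. Our concentration lemma is standard, and its proof is the one used by Rahimi and Recht [5]. Pairing an equation with its solution is the familiar energy method. Our contribution is the absorption step in Eqn. (10), which makes these elementary ingredients sufficient for the full high-probability bound.

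Sharper rates are known under additional smoothness and capacity assumptions, through longer operator arguments [1, 2]. A related Fredholm algorithm with a different penalty is analyzed through covering numbers in [8].

Section 2 defines the network and states the results. Section 3 compares our argument with the original one. Complete proofs are in Appendix A. We do not treat the $k$-means and semi-supervised networks that are also considered in [4].

## 2 RBF networks: error analysis

Let $K$ be a measurable, symmetric, positive semi-definite kernel on $\mathbb{R}^d$, with $\kappa=\sup_x K(x,x)<\infty$. This covers the radial kernels of [4]. Write $K_x=K(\cdot,x)$, and let $\mathcal H$ be the Reproducing Kernel Hilbert Space of $K$.

The points $x_1,\dots,x_n$ are drawn independently from a probability distribution $p$. As in [4, Section 2.1], the labels are $y_i=g(x_i)$, where $g$ is measurable and $|g|\le M$. For $\lambda>0$, the trained network $f_n^*$ is the function $f$ given by the minimizer of

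$$
\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\frac{\lambda}{n}\sum_{j=1}^n w_j^2,
\qquad f=\frac1n\sum_{j=1}^n w_jK_{x_j},
\tag{1}
$$

over $(w_1,\dots,w_n)\in\mathbb R^n$.

### 2.1 The Fredholm problem and the error bounds

Let $\|\cdot\|_p$ be the norm of $L^2_p$, and let $\|\cdot\|_\infty$ be the supremum over all of $\mathbb R^d$. Define the integral operator

$$Au(x)=\int K(x,z)u(z)\,dp(z),$$

which is denoted by $\mathcal K_p$ in [4]. The population version of Eqn. (1) is

$$
w^*=\arg\min_{w\in L^2_p}\ \|Aw-g\|_p^2+\lambda\|w\|_p^2,\qquad f^*=Aw^*.
\tag{2}
$$

Both objectives are continuous, strongly convex quadratics, so both have unique minimizers.

The generalization error $\|f_n^*-g\|_p$ is at most the approximation error $\|f^*-g\|_p$ plus the estimation error $\|f_n^*-f^*\|_p$. The first has a standard bound [4, Proposition 2], which we need only for the learning rate.

**Proposition 1.** *If $g=A^rv$ with $v\in L^2_p$ and $0<r\le2$, then $\|f^*-g\|_p\le\lambda^{r/2}\|v\|_p$.*

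Our main result concerns the second, and makes no smoothness assumption on $g$.

**Theorem 1.** *For all $n\ge1$, $\lambda>0$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,*

$$
\|f_n^*-f^*\|_p\ \le\ \sqrt\kappa\,\|f_n^*-f^*\|_{\mathcal H}\ \le\ \frac{\sqrt5\,\kappa^2M\,(1+\sqrt{2\tau})}{\lambda\sqrt n}.
\tag{3}
$$

Under the same assumptions and at the same confidence level, [4, Theorem 1] bounds $\|f_n^*-f^*\|_p$ by

$$
\frac{3\kappa^2M(\sqrt{2\tau}+1+\sqrt{8\tau})}{\lambda\sqrt n}+\frac{4\kappa^2M\tau}{3\lambda n}+\frac{4\kappa^3M\tau}{3\lambda^{3/2}n}.
$$

Since $\sqrt5<3$, the first term alone dominates the right side of Eqn. (3). Theorem 1 thus implies that result for all values of the parameters. Balancing the two errors gives the rate of [4, Corollary 1].

**Corollary 1.** *Suppose $g=A^rv$ with $v\in L_p^2$ and $0<r\le2$, and take $\lambda=n^{-1/(r+2)}$. With probability at least $1-2e^{-\tau}$,*

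$$
\|f_n^*-g\|_p\le\Big(\|v\|_p+\sqrt5\,\kappa^2M(1+\sqrt{2\tau})\Big)\,n^{-\frac{r}{2r+4}}.
$$

## 3 Comparison with the resolvent argument

Let $T$ be the empirical version of $A$. The proof in [4] writes $f_n^*$ and $f^*$ in closed form and splits their difference by a resolvent identity. It then bounds $(A^2-T^2)h$ for $h=g$ and $h=f^*$. This requires concentration of $T$ around $A$ in operator norm, a Bernstein-type inequality for both choices of $h$, and estimates of $f^*$ in three norms. Two changes remove these requirements.

**Only fixed functions are sampled.** We factor $T^2-A^2$ as $T(T-A)+(T-A)A$ and apply it once, to the residual $\rho=g-f^*$. The random difference $T-A$ then acts only on the deterministic functions $\rho$ and $A\rho$. Its operator norm is never needed.

**The squared operator replaces Bernstein's inequality.** The residual has $L^2_p$ norm at most $M$, but our bound on its supremum grows like $\lambda^{-1/2}$. Combining a Hoeffding-type bound with $\|(T^2+\lambda)^{-1}\|\le1/\lambda$ would give an error of order $\lambda^{-3/2}n^{-1/2}$, which is too large. In [4], the corresponding loss is avoided by a variance-sensitive inequality. We instead use

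$$\langle(T^2+\lambda)\delta,\delta\rangle_{\mathcal H}=\|T\delta\|_{\mathcal H}^2+\lambda\|\delta\|_{\mathcal H}^2,\qquad \delta=f_n^*-f^*,$$

and keep both terms on the right. The sampling error of $\rho$ is paired with $T\delta$, so the first term absorbs the extra factor $\lambda^{-1/2}$.

## A Proofs of the Results

### A.1 Proof of Theorem 1

We first collect the objects used in the proof. Norms and inner products without a subscript are those of $\mathcal H$. Put

$$Tu=\frac1n\sum_{i=1}^nu(x_i)K_{x_i},\qquad \Delta=T-A.$$

The reproducing property gives $\|K_x\|\le\sqrt\kappa$ and $|K(x,z)|\le\kappa$. Hence, for square-integrable $u$ and for $v\in\mathcal H$,

$$
\|v\|_\infty\le\sqrt\kappa\,\|v\|,\qquad \|Tv\|\le\kappa\|v\|,\qquad \|Au\|_\infty\le\kappa\|u\|_p.
\tag{4}
$$

Moreover, $Tu$ and $Au$ lie in $\mathcal H$, and

$$
\langle Tu,v\rangle=\frac1n\sum_{i=1}^nu(x_i)v(x_i),\qquad \langle Au,v\rangle=\int uv\,dp.
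\tag{5}
$$

The first formula is the reproducing property, and it shows that $T$ is symmetric on $\mathcal H$. For the second, the bounded functional $v\mapsto\int uv\,dp$ has a representer in $\mathcal H$, and taking $v=K_x$ shows that its value at $x$ is $Au(x)$.

We need one lemma, which is proved in Section A.2.

**Lemma 1.** *Let $\varepsilon=(1+\sqrt{2\tau})\sqrt{\kappa/n}$. For each fixed bounded measurable function $u$, with probability at least $1-e^{-\tau}$ we have $\|\Delta u\|\le\varepsilon\|u\|_\infty$.*

*Proof of Theorem 1.* Let $\rho=g-f^*$ and $\delta=f_n^*-f^*$. Setting the gradients in Eqns. (1) and (2) to zero gives $\lambda w_j=\big(T(g-f_n^*)\big)(x_j)$ and $\lambda w^*=A\rho$. Substituting these weights into $f_n^*$ and $f^*$ gives

$$
\lambda f_n^*=T^2(\rho-\delta),\qquad \lambda f^*=A^2\rho.
\tag{6}
$$

Comparing $w^*$ with $w=0$ in Eqn. (2) shows that $\|\rho\|_p^2+\lambda\|w^*\|_p^2\le M^2$. Since $\rho=g-Aw^*$, Eqn. (4) yields

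$$
\|\rho\|_\infty\le M\Big(1+\frac{\kappa}{\sqrt\lambda}\Big),\qquad \|A\rho\|_\infty\le\kappa M.
\tag{7}
$$

Neither function depends on the sample. By Lemma 1 and a union bound, with probability at least $1-2e^{-\tau}$,

$$
\|\Delta\rho\|\le\varepsilon M\Big(1+\frac{\kappa}{\sqrt\lambda}\Big),\qquad \|\Delta A\rho\|\le\varepsilon\kappa M.
\tag{8}
$$

Subtracting the two equations in (6), we get

$$
T^2\delta+\lambda\delta=T^2\rho-A^2\rho=T\Delta\rho+\Delta A\rho.
\tag{9}
$$

Take the inner product with $\delta$, and write $S=(\|T\delta\|^2+\lambda\|\delta\|^2)^{1/2}$. On the event (8),

$$
\begin{aligned}
S^2&=\langle\Delta\rho,T\delta\rangle+\langle\Delta A\rho,\delta\rangle\\
&\le\varepsilon M\Big(\frac{\kappa}{\sqrt\lambda}\|T\delta\|+\|T\delta\|+\kappa\|\delta\|\Big)\\
&\le\frac{\varepsilon\kappa M}{\sqrt\lambda}\Big(\|T\delta\|+2\sqrt\lambda\,\|\delta\|\Big)
\ \le\ \frac{\sqrt5\,\varepsilon\kappa M}{\sqrt\lambda}\,S.
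\end{aligned}
\tag{10}
$$

The last line uses $\|T\delta\|\le\kappa\|\delta\|$ on the middle term, and then the Cauchy–Schwarz inequality in $\mathbb R^2$. Therefore

$$\|\delta\|\le\frac{S}{\sqrt\lambda}\le\frac{\sqrt5\,\varepsilon\kappa M}{\lambda}.$$

Together with $\|\delta\|_p\le\|\delta\|_\infty\le\sqrt\kappa\,\|\delta\|$, this is Eqn. (3). □

### A.2 Proof of Lemma 1

We use McDiarmid's inequality [3] in the following form. Let $F$ be a measurable real function of $n$ independent variables that changes by at most $c$ when any one of them is replaced. Then $F\le\mathbb EF+c\sqrt{n\tau/2}$ with probability at least $1-e^{-\tau}$.

*Proof.* Let $b=\|u\|_\infty$ and $\xi_i=u(x_i)K_{x_i}-Au$, so that $\Delta u=\frac1n\sum_i\xi_i$. By Eqn. (5), $\mathbb E\langle\xi_i,v\rangle=0$ for every $v\in\mathcal H$. Independence then gives $\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$, so

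$$
\mathbb E\|\Delta u\|^2=\frac1n\,\mathbb E\|\xi_1\|^2=\frac1n\Big(\mathbb E\big[u(x_1)^2K(x_1,x_1)\big]-\|Au\|^2\Big)\le\frac{\kappa b^2}{n}.
$$

Thus $F=\|\Delta u\|$ satisfies $\mathbb EF\le b\sqrt{\kappa/n}$. Replacing one sample point changes $F$ by at most $c=2b\sqrt\kappa/n$. McDiarmid's inequality gives $F\le b\sqrt{\kappa/n}\,(1+\sqrt{2\tau})$ with probability at least $1-e^{-\tau}$. □

### A.3 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* This is the usual spectral argument, as in [4]. The second equation in (6) says that $(A^2+\lambda)\rho=\lambda g=\lambda A^rv$. The operator $A$ is bounded, self-adjoint and positive semi-definite on $L^2_p$, so

$$
\|\rho\|_p\le\sup_{t\ge0}\frac{\lambda t^r}{t^2+\lambda}\,\|v\|_p\le\lambda^{r/2}\|v\|_p.
$$

The last step holds because $t^r\lambda^{1-r/2}\le\max(t^2,\lambda)$ for $0<r\le2$. □

*Proof of Corollary 1.* Add the bounds of Proposition 1 and Theorem 1. For $\lambda=n^{-1/(r+2)}$, both $\lambda^{r/2}$ and $1/(\lambda\sqrt n)$ equal $n^{-r/(2r+4)}$. □
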